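# The Cost of the Finite-Time Turnpike in Machine Learning: A Sharp Relation between Depth and Parameter Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** A neural ordinary differential equation has the finite-time turnpike property if all training samples reach their targets at a time $t_0$, which plays the role of the depth, and stay there. We determine how large the parameters must be for this to happen. For $N$ random samples in $\mathbb R^d$, width $p$ and the activation $\tanh$, the minimal quadratic control cost is
$$d\,\log\Big(1+\frac{N}{p\,t_0}\Big)+\mathcal O\big(d\log\log N+\sqrt d\,\log N\big).$$
This holds with high probability and with absolute constants whenever $d\ge4$, $N\ge d$ and $p\,t_0\ge d$. Consequently, the minimal depth under a cost budget $\rho$ is $(N/p)\,e^{-\rho/d}$, up to a factor that is polylogarithmic in $N$ if $d\ge\log^2N$. The same formula gives the optimal value of the training problem with a heavily weighted non-smooth tracking term. The lower bound rests on an entropy inequality for neural flows, and the upper bound on a construction with piecewise constant parameters.

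**Keywords:** neural ODE; finite-time turnpike property; time-optimal control; control cost; ensemble controllability; entropy

## 1. Introduction

We consider $N$ samples with inputs $x_j^0\in\mathbb R^d$ and targets $y_j\in\mathbb R^d$. All of them are driven by one neural ODE of width $p$:
$$\mathbf S\ \begin{cases}x_j(0)=x_j^0,\\ x_j'(t)=\sum_{i=1}^p\sigma\big(a_i(t)^\top x_j(t)+b_i(t)\big)\,w_i(t),\end{cases}\qquad j\in\{1,\dots,N\}.$$
We call $\theta_i=(w_i,a_i,b_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ a neuron. All parameters are trained, so the control $u=(\theta_1,\dots,\theta_p)$ ranges over $U(T)=L^2(0,T;\mathbb R^{p(2d+1)})$. The Lipschitz constant of $\sigma$ is denoted by $L$. Our main examples are $\tanh$, with $L=1$, and the logistic function $1/(1+e^{-z})$, with $L=1/4$.

Let $0<t_0<T$. With the Euclidean norm $\|\cdot\|$ and the $\ell^1$-norm $|\cdot|_1$, the control cost and the tracking term are
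$$R_T(u)=\frac12\int_0^T\sum_{i=1}^p\|\theta_i(t)\|^2\,dt,\qquad Q(u)=\frac1N\sum_{j=1}^N\int_{t_0}^T|x_j(t)-y_j|_1+|x_j'(t)|_1\,dt .$$
For $\gamma>0$, the training problem and its optimal value are
$$\mathbf P(T,\gamma):\qquad \omega(T,\gamma)=\inf_{u\in U(T)}\ \gamma\,Q(u)+R_T(u).$$

Gugat [1] studies this problem for $N=1$. His theorem states that for large $\gamma$ the optimal state equals the target on $[t_0,T]$, and the optimal parameters vanish there. This finite-time turnpike property (see also [2]) turns the depth $t_0$ into a design parameter. The aim formulated in [1] is to balance the depth against the size of the parameters, and the choice of the number of layers is identified there with a time-optimal control problem. The two quantities involved are
$$E(t_0)=\inf\big\{R_{t_0}(u):\ u\in U(t_0),\ x_j(t_0)=y_j\text{ for all }j\big\}$$
and, for a budget $\rho>0$,
$$t_*(\rho)=\inf\big\{t_0>0:\ \text{some }u\in U(t_0)\text{ with }R_{t_0}(u)\le\rho\text{ gives }x_j(t_0)=y_j\text{ for all }j\big\}.$$
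Thus $E(t_0)$ is the least cost at which the turnpike can be reached at time $t_0$. It is nonincreasing in $t_0$, because controls can be extended by zero.

Our main result determines both quantities for random data. In high dimension it includes the leading constant. For $\tanh$ it says that the number of samples that $\mathbf S$ can fit is
$$N\approx p\,t_0\,e^{\rho/d}.$$
So each additional $d$ units of cost divide the necessary depth by $e$.

Exact controllability of finite ensembles is well established. For the ReLU activation see [3], and see [4], where $2\lceil N/p\rceil-1$ switches are shown to suffice. For autonomous ReLU fields, [5] gives a bound on the parameter norm that is superexponential in $N$. For two composed $\tanh$ layers, [6] gives a bound with an unspecified constant $C_N$ and asks how it depends on $N$ and $d$. Turnpike estimates such as those in [7–9] take controllability or loss decay as a hypothesis, and their constants depend on the data through it. The minimal time or accumulated norm of a flow is studied for maps in [10] and for measures in [11]. For shallow networks, the total weight needed to fit $N$ random labels on the sphere is about $\sqrt N$ [12]. We know of no earlier result that determines the cost for $\mathbf S$ jointly in $N$, $d$, $p$ and $t_0$.

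In two other models the dependence on $t_0$ follows from a change of time. If the field is homogeneous of degree one in the control, the cost is proportional to $1/t_0$ (see [7]). If $\sigma$ in $\mathbf S$ is the ReLU, the cost does not depend on $t_0$. Sigmoidal activations admit no such scaling argument, and the dependence turns out to be logarithmic.

The mechanism is as follows. At bounded cost per coordinate, $\mathbf S$ can move the samples individually over distances of about $\sqrt{p\,t_0/N}$. Shrinking or stretching one coordinate by the factor $e^\lambda$ costs about $\lambda$. One can therefore shrink a coordinate, move the samples, and stretch it again. This costs $\log(N/(p\,t_0))$ for each of the $d$ coordinates.

The harder task is to show that no control does substantially better. Gronwall's Lemma cannot produce the factor $d$, since it only sees the largest expansion rate. We use entropy instead. Our Lemma 2 is a quantitative relative of the theorem of Aishwarya and Li [13] that contractions decrease the entropy of a Gaussian-smoothed random vector. We combine it with the I-MMSE formula [14] and with side information revealed at random, a device inspired by [15]. In the upper bound, the use of two groups of coordinates that steer each other comes from [3,4]. Lemma 3 uses random Fourier features [16] and adapts from [12] the idea of extracting a linearized neuron from finite perturbations of its inner weights.

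## 2. The Relation between Depth and Parameter Size

Throughout, $d\ge4$ and $N\ge\max\{d,16\}$. The letter $C$ and the symbol $\mathcal O$ refer to absolute constants, which may change from line to line. We write $\log_+z=\max\{0,\log z\}$.

Our data model contains a parameter $\delta\in(0,1]$ for the size of the required displacements. Let
$$\mathcal D_\delta=\{(x,y)\in[-1,1]^2:\ |x-y|\le2\delta\}.$$
We assume that the $Nd$ pairs of coordinates $(x^0_{j,l},y_{j,l})$ are independent and uniformly distributed on $\mathcal D_\delta$. For $\delta=1$, the inputs and targets are independent uniform points of $[-1,1]^d$. The area of $\mathcal D_\delta$ is $4\delta(2-\delta)\ge4\delta$. Both marginals are symmetric and have densities bounded by $1$.

**Theorem 1.** *Let $\sigma=\tanh$ and $p\ge1$, or let $\sigma$ be the logistic function and $p\ge2$. There is an absolute constant $C_0\ge1$ with the following property. If $p\,t_0\ge d$, then with probability at least $1-C/N$,*
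$$\left|\frac Ld\,E(t_0)-\log\Big(1+\frac{\delta^2N}{p\,t_0}\Big)\right|\le\eta,\qquad\text{where}\quad\eta=C_0\Big(\log\log N+\frac{\log N}{\sqrt d}\Big).\tag{1}$$
*If $\gamma\ge\big(1+\frac1{T-t_0}\big)N^3$, the same estimate holds with $\omega(T,\gamma)$ in place of $E(t_0)$.*

We have $\eta=o(\log N)$ as $d\to\infty$, however fast or slowly $N\ge d$ grows. For example, let $\sigma=\tanh$, $\delta=1$ and $d\le p\,t_0=N^\alpha$ with a fixed $\alpha<1$. Then $E(t_0)/(d\log N)\to1-\alpha$ in probability.

**Corollary 1.** *Let $\sigma$ and $p$ be as in Theorem 1, and let $2\eta\le L\rho/d\le\log(\delta^2N/d)-2\eta$. With probability at least $1-C/N$,*
$$e^{-2\eta}\ \frac{\delta^2N}{p}\,e^{-L\rho/d}\ \le\ t_*(\rho)\ \le\ e^{2\eta}\ \frac{\delta^2N}{p}\,e^{-L\rho/d}.$$

For the proof of Theorem 1 we need the following two results, which are proved in Sections 3 and 4. The first holds for general monotone activations and allows a small fitting error.

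**Theorem 2.** *Let $\sigma$ be nondecreasing with $|\sigma|\le1$ and $L\le1$. Let $1\le p\,t_0\le N$ and $0<\rho\le4d\log N$. Let $\mathcal F$ be the event that some $u\in U(t_0)$ satisfies*
$$R_{t_0}(u)<\rho\qquad\text{and}\qquad\max_j\|x_j(t_0)-y_j\|<\sqrt{d/N}.\tag{2}$$
*Then, with an absolute constant $C_1$,*
$$\frac2N\log\mathbb P(\mathcal F)\le L\rho-d\log\frac{\delta^2N}{p\,t_0\log^2N}+C_1d.\tag{3}$$

**Theorem 3.** *Let $\sigma=\tanh$, $p=1$ and $d/2\le t_0\le N$. With probability at least $1-C/N$ there is a step function $u\in U(t_0)$ with $x_j(t_0)=y_j$ for all $j$ and*
$$R_{t_0}(u)\le d\log_+\frac{\delta^2N}{t_0}+C\big(d\log\log N+\sqrt d\log N\big).$$

**Proof of Theorem 1.** We use that $0\le\log(1+z)-\log_+z\le\log2$ for $z>0$.

*Upper bound.* For $\tanh$, apply Theorem 3 with the horizon $\min\{p\,t_0,N\}$. Using $p$ copies of the neuron, we run through the same trajectories $p$ times faster at the same cost.

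For the logistic function we have $\sigma(2z)-\sigma(-2z)=\tanh z$. Put $q=\lfloor p/2\rfloor$, so that $2q\ge p/2$, and apply Theorem 3 with the horizon $\min\{2q\,t_0,N\}$. Replace its neuron $\theta$ by $q$ copies of the pair $2\theta,-2\theta$. This runs through the same trajectories $2q$ times faster at $4=1/L$ times the cost.

In both cases we obtain the upper bound for $E(t_0)$. Extension by zero gives $Q=0$, and hence $\omega(T,\gamma)\le E(t_0)$.

*Lower bound.* Define $\rho$ by
$$L\rho=d\log\frac{\delta^2N}{p\,t_0\log^2N}-(C_1+2)\,d .$$
Since $E(t_0)$ and $\omega(T,\gamma)$ are nonnegative, it suffices to show that both are at least $\rho$, and we may assume $\rho>0$. Then Theorem 2 applies and gives $\mathbb P(\mathcal F)\le e^{-Nd}$. Outside $\mathcal F$ we have $E(t_0)\ge\rho$.

Now suppose that $\gamma Q(u)+R_T(u)<\rho$. Every $z\in W^{1,1}(t_0,T;\mathbb R^d)$ satisfies
$$|z(t_0)|_1\le\Big(1+\frac1{T-t_0}\Big)\int_{t_0}^T|z|_1+|z'|_1\,dt,$$
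see [1, Lemma 1]. Hence $\|x_j(t_0)-y_j\|<\rho/N^2\le\sqrt{d/N}$ for all $j$, so $\mathcal F$ occurs. Thus $\omega(T,\gamma)\ge\rho$ outside $\mathcal F$. □

**Proof of Corollary 1.** Define $t_\pm$ by $p\,t_\pm=\delta^2N\exp(-L\rho/d\pm2\eta)$. Then $d\le p\,t_\pm\le\delta^2N$. Since $\eta>\log2$, estimate (1) gives $E(t_+)<\rho<E(t_-)$. As $E$ is nonincreasing, $t_-\le t_*(\rho)\le t_+$. □

## 3. The Lower Bound for the Control Cost

For the proof of Theorem 2 we need two lemmas about entropy. We write $h$ for differential entropy and refer to [17] for its basic rules. Let $Z$ be a standard normal vector in $\mathbb R^d$ that is independent of all other random variables. For a bounded random vector $X$, a $\sigma$-field $\mathcal G$ and $s>0$, put $Y=X+Z/\sqrt s$ and
$$H_s(X|\mathcal G)=h(Y|\mathcal G)-\frac d2\log\frac{2\pi e}{s},\qquad \xi_s(X|\mathcal G)=X-\mathbb E[X\,|\,Y,\mathcal G].$$
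The number $H_s(X|\mathcal G)$ is the conditional mutual information of $X$ and $Y$. It vanishes if $X$ is $\mathcal G$-measurable, and it does not increase when $\mathcal G$ is enlarged. The first lemma collects known facts; (6) is the I-MMSE formula [14].

**Lemma 1.** *For $\xi=\xi_s(X|\mathcal G)$ we have*
$$\mathbb E[\xi\xi^\top|\mathcal G]\preceq I/s.\tag{4}$$
*If $X(t)$ is a random curve that is bounded and Lipschitz with deterministic constants, then $H_s(X(t)|\mathcal G)$ is Lipschitz in $t$, and almost everywhere*
$$\frac{d}{dt}H_s(X(t)|\mathcal G)=s\,\mathbb E\big[\xi_s(X(t)|\mathcal G)^\top X'(t)\big].\tag{5}$$
*Moreover, $H_s(X|\mathcal G)$ is locally Lipschitz in $s$, and almost everywhere*
$$\frac d{ds}H_s(X|\mathcal G)=\tfrac12\,\mathbb E\|\xi\|^2.\tag{6}$$
*Finally, for bounded $X$ and $\tilde X$,*
$$|H_s(X|\mathcal G)-H_s(\tilde X|\mathcal G)|\le\sqrt{s\,d\ \mathbb E\|X-\tilde X\|^2}.\tag{7}$$

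**Proof of Lemma 1.** In every direction, the conditional mean estimates $X$ at least as well as $Y$ does. This gives (4).

For (5) we work under the conditional law given $\mathcal G$ and average at the end. Let $\phi$ be the density of $Z/\sqrt s$. The density $q_t(y)=\mathbb E\,\phi(y-X(t))$ of $Y$ satisfies
$$\partial_tq_t=-\operatorname{div}\mathbb E\big[X'(t)\,\phi(y-X(t))\big],\qquad\nabla\log q_t(y)=s\big(\mathbb E[X(t)|Y=y]-y\big).$$
The function $q_t$ and its first derivatives have Gaussian decay, and $|\log q_t|$ grows at most quadratically, uniformly in $t$. We may therefore differentiate $-\int q_t\log q_t$ and integrate by parts. The result is
$$s\,\mathbb E\big[X'(t)^\top\big(Y-\mathbb E[X(t)|Y]\big)\big].$$
Since $Z$ is independent of $X'(t)$, this is (5).

We have $H_s(X|\mathcal G)=H_1(\sqrt sX|\mathcal G)$ and $\mathbb E[\xi^\top X]=\mathbb E\|\xi\|^2$, so (5) implies (6). For (7), apply (5) to the segment from $X$ to $\tilde X$ and use (4). □

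The next lemma bounds the entropy that a known neuron can produce. The bound does not depend on $s$ or $d$.

**Lemma 2.** *Let $\sigma$ be nondecreasing and $L$-Lipschitz. Let $(w,a,b)$ be bounded and $\mathcal G$-measurable. Then*
$$s\,\mathbb E\big[\xi_s(X|\mathcal G)^\top w\ \sigma(a^\top X+b)\big]\le\frac L2\,\mathbb E\big[\|w\|\,\|a\|+w^\top a\big].$$

**Proof of Lemma 2.** Write $X=\bar X+\xi$ with $\bar X=\mathbb E[X|Y,\mathcal G]$. There is a random $\kappa\in[0,L]$ with
$$\sigma(a^\top X+b)=\sigma(a^\top\bar X+b)+\kappa\,a^\top\xi .$$
The first summand contributes nothing, because $\mathbb E[\xi|Y,\mathcal G]=0$. Hence the left-hand side equals $\mathbb E[w^\top Pa]$, where $P=s\,\mathbb E[\kappa\,\xi\xi^\top|\mathcal G]$. By (4) we have $0\preceq P\preceq LI$. Thus $P-\frac L2I$ has operator norm at most $\frac L2$, and the assertion follows. □

The neurons that fit the data are not known in this sense, since they depend on the data. Revealing all of them would give away the targets. We therefore reveal only a sparse random selection, and we control the effect of the others by a differential inequality in $s$.

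**Proof of Theorem 2.**

*Step 1: Reduction to finitely many controls.* By Gronwall's Lemma, $x_j(t_0)$ depends continuously on $x_j^0$ and on $u\in U(t_0)$. Step functions are dense in $U(t_0)$. So $\mathcal F$ is a union of relatively open sets of data, on each of which a single step function satisfies (2). Countably many of these sets cover $\mathcal F$.

It therefore suffices to prove (3) for a finite union $\mathcal F'$ of such sets with $\mathbb P(\mathcal F')>0$. From now on the data are uniformly distributed on $\mathcal F'$, and $u$ is the first control in the corresponding finite list that satisfies (2).

Since $\rho\le4N^2$, we have
$$\int_0^{t_0}\sum_i\|w_i\|\,dt\le\sqrt{2\rho\,p\,t_0}\le3N^{3/2},\qquad\|x_j(t)\|\le N^2 .$$
We define rounded neurons $\hat\theta_i(t)=(\hat w_i,\hat a_i,\hat b_i)(t)$. If $\|\theta_i(t)\|>N^{10}$, we put $\hat\theta_i(t)=0$. Otherwise we round each entry towards zero to a multiple of $N^{-10}$. The rounded neurons take values in a fixed set $\Theta$ with $\log|\Theta|\le Cd\log N$. We can write
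$$x_j'=\sum_i\sigma(\hat a_i^\top x_j+\hat b_i)\,\hat w_i+r_j,$$
where
$$\int_0^{t_0}\|r_j\|\,dt\le N^{-10}\Big(2\rho+\sqrt d\,p\,t_0+3N^{3/2}\big(\sqrt d\,N^2+1\big)\Big)\le CN^{-6}.\tag{8}$$
Define
$$\Lambda_\pm=\frac L2\,\mathbb E\int_0^{t_0}\sum_i\big(\|\hat w_i\|\,\|\hat a_i\|\pm\hat w_i^\top\hat a_i\big)\,dt .$$
Since $\|\hat w_i\|\,\|\hat a_i\|\le\frac12\|\theta_i\|^2$, we have
$$\Lambda_++\Lambda_-\le L\rho.\tag{9}$$

*Step 2: The entropy balance.* Put
$$\nu=\frac N{p\,t_0\log N},\qquad s_0=\frac{\nu}{\log N}\le N.$$
Let $\Pi$ be a Poisson process on $[0,t_0]\times\{1,\dots,p\}$ with rate $\nu$ for each index, independent of the data. Its expected number of points is $N/\log N$.

Let $\mathcal G_t$ be generated by all inputs $x_1^0,\dots,x_N^0$, by the points $(t',i)\in\Pi$ with $t'<t$, and by the values $\hat\theta_i(t')$ at these points. Let $\mathcal G_{t,i}$ be generated by $\mathcal G_t$ and $\hat\theta_i(t)$. Fix $j$. For $s\in[s_0,2s_0]$ define
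$$f(s)=H_s(x_j(t_0)|\mathcal G_{t_0}),\qquad D(s)=\nu\int_0^{t_0}\sum_i\Big(H_s(x_j(t)|\mathcal G_t)-H_s(x_j(t)|\mathcal G_{t,i})\Big)dt\ \ge0 .$$

Consider a fixed realization of $\Pi$. Between its points, the entropy of $x_j(t)$ evolves according to (5). At a point $(t,i)$ it drops by the effect of conditioning on $\hat\theta_i(t)$. This drop depends on $\Pi$ only through the earlier points.

For a nonnegative quantity with this property, the expected sum over the points of $\Pi$ equals the integral of its expectation against the intensity. This is the Mecke formula [18, Theorem 4.1]. So the expected sum of the drops is $D(s)$. With $\xi_t=\xi_s(x_j(t)|\mathcal G_t)$, averaging over $\Pi$ gives
$$f(s)+D(s)=H_s(x_j(0)|\mathcal G_0)+s\int_0^{t_0}\mathbb E\big[\xi_t^\top x_j'(t)\big]\,dt.\tag{10}$$
The first term on the right is zero. With a view to Step 5, we only use that it is at most $2d$.

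*Step 3: A differential inequality in $s$.* Put $\xi_{t,i}=\xi_s(x_j(t)|\mathcal G_{t,i})$ and $\Delta_{t,i}=\xi_t-\xi_{t,i}$. By the orthogonality of conditional expectations,
$$\mathbb E\|\Delta_{t,i}\|^2=\mathbb E\|\xi_t\|^2-\mathbb E\|\xi_{t,i}\|^2 .$$
Hence (6) yields, for almost every $s$,
$$f'(s)\ge0,\qquad D'(s)=\frac\nu2\int_0^{t_0}\sum_i\mathbb E\|\Delta_{t,i}\|^2\,dt.\tag{11}$$

In the term of (10) that belongs to the $i$-th rounded neuron, we write $\xi_t=\xi_{t,i}+\Delta_{t,i}$. There are three contributions.

- By Lemma 2, applied with $\mathcal G_{t,i}$, the terms with $\xi_{t,i}$ add up to at most $\Lambda_+$.
- By $|\sigma|\le1$, the Cauchy–Schwarz inequality and (11), the terms with $\Delta_{t,i}$ add up to at most $s\sqrt{2\rho}\,\sqrt{2D'(s)/\nu}$.
- By (8), $\|\xi_t\|\le2N^2$ and $s\le2N$, the remainder $r_j$ contributes at most $C$.

For a suitable $C$, the function $F(s)=f(s)+D(s)-\Lambda_+-Cd$ therefore satisfies
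$$F(s)\le2s\sqrt{\rho\,F'(s)/\nu}\qquad\text{for almost every }s\in[s_0,2s_0].$$
It is also Lipschitz and nondecreasing. If $F(s_0)>0$, it follows that
$$\frac1{F(s_0)}\ge\int_{s_0}^{2s_0}\frac{F'(s)}{F(s)^2}\,ds\ge\int_{s_0}^{2s_0}\frac{\nu}{4\rho s^2}\,ds=\frac\nu{8\rho s_0}.$$
In either case $F(s_0)\le8\rho/\log N\le32d$. Since $D\ge0$, we get $f(s_0)\le\Lambda_++Cd$. By (2) and (7), we conclude that
$$H_{s_0}(y_j|\mathcal G_{t_0})\le\Lambda_++Cd\qquad\text{for all }j.\tag{12}$$

*Step 4: The targets remain uncertain.* Let $\mathbf x$ and $\mathbf y$ denote the lists of all inputs and all targets. The pair $(\mathbf x,\mathbf y)$ is uniform on a set of volume at least $\mathbb P(\mathcal F')(4\delta)^{Nd}$, and $h(\mathbf x)\le Nd\log2$. Hence
$$h(\mathbf y|\mathbf x)\ge\log\mathbb P(\mathcal F')+Nd\log\delta .$$
The process $\Pi$ is independent of the data. Given $\Pi$, the revealed values have Shannon entropy at most $(N/\log N)\log|\Theta|\le CNd$ on average. By the subadditivity of entropy,
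$$\sum_jh(y_j|\mathcal G_{t_0})\ge h(\mathbf y|\mathcal G_{t_0})\ge\log\mathbb P(\mathcal F')+Nd\log\delta-CNd .$$
Adding independent noise does not decrease entropy, so
$$H_{s_0}(y_j|\mathcal G_{t_0})\ge h(y_j|\mathcal G_{t_0})+\frac d2\log\frac{s_0}{2\pi e}.$$
Averaging over $j$ and using (12), we obtain
$$\frac1N\log\mathbb P(\mathcal F')+\frac d2\log(\delta^2s_0)\le\Lambda_++Cd.\tag{13}$$

*Step 5: Time reversal.* The curves $x_j(t_0-t)$ solve the differential equation in $\mathbf S$ with the neurons $(-w_i,a_i,b_i)(t_0-t)$. They start within distance $\sqrt{d/N}$ of $y_j$ and end at $x_j^0$. We repeat Steps 2–4 for these curves, with the roles of $\mathbf x$ and $\mathbf y$ exchanged.

By (7), the initial entropy in (10) is now at most $\sqrt{2Nd\cdot d/N}\le2d$. The change of sign turns $\Lambda_+$ into $\Lambda_-$. Thus (13) also holds with $\Lambda_-$. Adding the two inequalities and using (9) gives (3). □

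## 4. Construction of Nearly Optimal Parameters

In this section $\sigma=\tanh$ and $p=1$. Since we allow the failure probability $C/N$, we may assume that $N$ exceeds a large absolute constant.

We start with a static interpolation result. The factor $k^{-1/2}$ in its bound is what keeps Theorem 1 sharp when $N$ is only polynomial in $d$. The numbers $\beta_j$ will allow us to replace the bias by an almost constant coordinate.

**Lemma 3.** *Let $1\le k\le d$ and $K=N^{3/k}\log N$. Let $\zeta_1,\dots,\zeta_N\in[-1,1]^k$ have independent symmetric entries with densities bounded by $2$. Consider at most $d$ random vectors in $[-2,2]^N$ that are independent of the $\zeta_j$, each with independent centered entries.*

*With probability at least $1-C/N$ the following holds. For each of these vectors $r$, and for all numbers $\beta_j$ with $|\beta_j-1|\le N^{-30}$, there is a finite sum such that*
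$$r_j=\sum_mc_m\tanh(a_m^\top\zeta_j+b_m\beta_j)\qquad\text{for all }j,\tag{14}$$
*where*
$$\|(a_m,b_m)\|\le A_0:=CK,\qquad\sum_m|c_m|\le B_0:=C\sqrt{N/k}\,K^3.$$

**Proof of Lemma 3.** Let $\mathcal K\subset\mathbb R^N$ be the convex hull of the vectors $(\tanh(a^\top\zeta_j+b\beta_j))_j$ with $\|(a,b)\|\le A_0$. This set is compact and symmetric. We have to show that $r\in B_0\mathcal K$. Distances in $\mathbb R^N$ refer to the maximum norm unless stated otherwise.

*Step 1: Geometry of the points.* Put $\varepsilon=N^{-3/k}/10$. A ball of radius $\varepsilon\sqrt k$ in $\mathbb R^k$ has volume at most $(5\varepsilon)^k$. It therefore contains $\zeta_j$ with probability at most $N^{-3}$. Together with Hoeffding's inequality, this shows that with probability at least $1-C/N$ we have, for all $i\ne j$,
$$\|\zeta_j\|\ge\varepsilon\sqrt k,\qquad\|\zeta_i-\zeta_j\|\ge\varepsilon\sqrt k,\qquad|\zeta_i^\top\zeta_j|\le\sqrt{6k\log N}.\tag{15}$$
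We fix such points.

*Step 2: Random features.* Let $g\in\mathbb R^k$ be centered normal with covariance $\frac{40\log N}{k\varepsilon^2}I$. Let $\chi$ be independent of $g$ and uniform on $[0,2\pi]$. We write $\mathbb E_g$ for the mean over $(g,\chi)$ and put $\psi_j=g^\top\zeta_j+\chi$. Then
$$2\,\mathbb E_g[\cos\psi_i\cos\psi_j]=\exp\Big(-\frac{20\log N}{k\varepsilon^2}\|\zeta_i-\zeta_j\|^2\Big).\tag{16}$$
This equals $1$ for $i=j$ and is at most $N^{-20}$ otherwise. Define
$$v=2\sum_jr_j\cos\psi_j\ \frac{\zeta_j}{\|\zeta_j\|^2}.$$
By (15) and (16),
$$|v^\top\zeta_i|\le40N^4,\qquad\mathbb E_g\big[v^\top\zeta_i\,\cos\psi_i\big]=r_i+\mathcal O(N^{-16}).\tag{17}$$

For fixed $(g,\chi)$, the number $v^\top\zeta_i$ is a linear form in $r$. By (15), the squares of its coefficients add up to at most $4+24N\log N/(k\varepsilon^4)$. For an entry of $v$, the corresponding sum is at most $4N/(k^2\varepsilon^4)$. Put $V=C\sqrt{N/k}\,K^2\le N^7$. By Hoeffding's inequality,
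$$\|v\|\le V,\qquad\max_i|v^\top\zeta_i|\le V\tag{18}$$
fails with probability at most $N^{-22}$ with respect to $r$.

By Fubini's theorem and Markov's inequality, outside an event of probability $N^{-2}$ for $r$, the set of $(g,\chi)$ that violate (18) has measure at most $N^{-20}$. We discard this event for each of the at most $N$ vectors $r$. None of the discarded events depends on the $\beta_j$.

By the Gaussian tail bound, there is now a set $\Omega$ of pairs $(g,\chi)$, of measure at least $1-2N^{-20}$, on which (18) holds and
$$\|g\|\le CK,\qquad\max_i|\psi_i|\le CK.\tag{19}$$

*Step 3: From $\tanh$ to $\sin$.* Suppose that $\|a\|\le CK$, $|b|\le3\pi$ and $\max_i|a^\top\zeta_i+b|\le CK$. We claim that, for a sufficiently large constant in $A_0$ and a further absolute constant $C'$,
$$\operatorname{dist}\Big(\big(\sin(a^\top\zeta_i+b)\big)_i,\ C'K\,\mathcal K\Big)\le N^{-20}.\tag{20}$$
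We have $\int_{\mathbb R}\cos t\,\cosh^{-2}t\,dt=\kappa_0$, where $\kappa_0=\pi/\sinh(\pi/2)>1$. For $\ell\in\pi\mathbb N$ with $\ell\ge|z|$, integration by parts gives
$$\int_{-\ell}^{\ell}\cos t\ \tanh(z-t)\,dt=\int_{-\ell}^\ell\frac{\sin t}{\cosh^2(z-t)}\,dt=\kappa_0\sin z+\mathcal O\big(e^{-2(\ell-|z|)}\big).$$
We use this for $z=a^\top\zeta_i+b$, with one $\ell=\mathcal O(K)$ such that $\ell-|z|\ge11\log N$ for all $i$. Replacing the bias $b-t$ by $(b-t)\beta_i$ changes the integral by $\mathcal O(K^2N^{-30})=\mathcal O(N^{-22})$. This proves (20).

*Step 4: Approximate interpolation.* For $|z|\le1$ we have $z=\arcsin(\sin z)$. The Taylor coefficients of $\arcsin$ are nonnegative and have the sum $\pi/2$. For odd $m$, the function $\sin^mz$ is a linear combination of the functions $\sin(nz)$ with $1\le n\le m$, and its coefficients have absolute sum $1$. Since $|\sin z|\le\sin1<1$, truncation of the series gives
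$$z=\sum_{1\le n\le C\log N}\mu_n\sin(nz)+\mathcal O(N^{-20})\quad(|z|\le1),\qquad\sum_n|\mu_n|\le\frac\pi2.$$
On $\Omega$ we insert $z=v^\top\zeta_i/V$ and multiply by $V\cos\psi_i$. This yields
$$v^\top\zeta_i\cos\psi_i=\frac V2\sum_n\mu_n\Big[\sin\big((g+\tfrac nVv)^\top\zeta_i+\chi\big)-\sin\big((g-\tfrac nVv)^\top\zeta_i+\chi\big)\Big]+\mathcal O(N^{-13}).$$
By (18) and (19), estimate (20) applies to each sine. So on $\Omega$ the vector $(v^\top\zeta_i\cos\psi_i)_i$ has distance $\mathcal O(N^{-13})$ from the convex set $CVK\,\mathcal K$, which contains $0$. Integrating over $\Omega$ and using (17), we obtain
$$\operatorname{dist}(r,\ CVK\,\mathcal K)=\mathcal O(N^{-13}).\tag{21}$$

*Step 5: Exact interpolation.* Fix $j$. By (16), the vector $\big(2\,\mathbb E_g[1_\Omega\cos\psi_j\cos\psi_i]\big)_i$ differs from the $j$-th unit vector by $\mathcal O(N^{-20})$. By (20), its distance from $CK\,\mathcal K$ is $\mathcal O(N^{-20})$.

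Hence the unit ball $\mathcal B$ of the $\ell^1$-norm satisfies $\mathcal B\subset CK\,\mathcal K+\frac12\mathcal B$. Since $\mathcal K$ is closed and convex, iteration gives $\mathcal B\subset2CK\,\mathcal K$. The error in (21) lies in $\mathcal B$. Therefore $r\in C(V+1)K\,\mathcal K\subset B_0\mathcal K$. □

The second lemma provides the maps that shrink and stretch a coordinate. We fix the time unit $\tau=1/32$.

**Lemma 4.** *Each of the following bijections of $\mathbb R$ can be applied to one coordinate by a step function control that leaves the other coordinates unchanged. The same holds for its inverse, with the same time and cost.*

*(i) For $\lambda\ge0$, an odd map $G_\lambda$ with $0<G_\lambda'\le e^{-\lambda}$ on $[-1,1]$. The time is $2\tau$ and the cost is at most $\lambda+\log(1+\lambda)+C$.*

*(ii) For $M\ge1$, a map $z\mapsto M\varphi(z)$, where $\varphi$ is odd, $0<\varphi'\le1$ on $\mathbb R$ and $\varphi'\ge\frac12$ on $[-1,1]$. The time is $M^2\log M$ and the cost is $\log M$.*

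*(iii) The map $z\mapsto z+1$. The time is $\tau$ and the cost is at most $C$.*

**Proof of Lemma 4.** Inverses are obtained by reversing time and changing the sign of $w$. Let $\mathbf e$ be the unit vector of the coordinate. For $\alpha>0$, the neuron $(\pm\alpha\mathbf e,\alpha\mathbf e,0)$ generates $z'=\pm\alpha\tanh(\alpha z)$. Equivalently, $(\sinh\alpha z)'=\pm\alpha^2\sinh\alpha z$. So for $\mu\in\mathbb R$ the map
$$\Phi_{\alpha,\mu}(z)=\alpha^{-1}\operatorname{arsinh}(e^\mu\sinh\alpha z)$$
takes the time $|\mu|/\alpha^2$ and has the cost $|\mu|$. It is odd and satisfies $0<\Phi_{\alpha,\mu}'(z)\le e^{\mu+\alpha|z|}$.

(i) Put $\lambda_2=\lambda+1$, $\lambda_1=4/\tau+\log(\lambda_2/\tau)$ and $\alpha_i=\sqrt{\lambda_i/\tau}$. Then $\alpha_1\le\lambda_1/2$. On $[-1,1]$ we therefore have
$$\Phi_{\alpha_1,-\lambda_1}'\le e^{-\lambda_1/2}\le1/\alpha_2\le1 .$$
On $[-1/\alpha_2,1/\alpha_2]$ we have $\Phi'_{\alpha_2,-\lambda_2}\le e^{-\lambda}$. Take $G_\lambda=\Phi_{\alpha_2,-\lambda_2}\circ\Phi_{\alpha_1,-\lambda_1}$.

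(ii) Take $\Phi_{1/M,\log M}$. Then
$$\varphi'(z)=\frac{\cosh(z/M)}{\sqrt{1+M^2\sinh^2(z/M)}}\le1 .$$
For $|z|\le1$ we have $M|\sinh(z/M)|\le\sinh1$, and hence $\varphi'(z)\ge1/\cosh1\ge\frac12$.

(iii) Take the neuron $(\mathbf e/(\tau\tanh1),0,1)$. □

We can now assemble the control. The available time is exploited by stretching a few coordinates by a large factor $M$. Neurons that read these coordinates need only small inner weights, so they can act for a long time at little cost.

**Proof of Theorem 3.** With $A_0\ge1$ and $B_0$ from Lemma 3, define
$$k=\max\Big\{1,\Big\lfloor\tfrac14\max\big\{\sqrt d,\tfrac d{\log N}\big\}\Big\rfloor\Big\},\qquad M^2=\max\Big\{1,\frac{t_0}{4d\log N}\Big\},\qquad\lambda=\log_+\frac{\delta A_0B_0}M .$$
Since $k+1\le d/2$, we can choose two disjoint sets $I_1$ and $I_2$ of $k+1$ coordinates each.

The control consists of two rounds. The first round reads $I_1$ and steers all coordinates outside $I_1$ to their targets. The second round reads $I_2$, which then holds target values, and steers the coordinates in $I_1$. Each round has three steps.

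*Step 1: Preparing the coordinates that are read.* Apply the map (ii) to $k$ of them. For the $j$-th sample they then hold a vector $M\zeta_j$. The entries of the $\zeta_j$ lie in $[-1,1]$, are independent and symmetric, and have densities bounded by $2$.

To the remaining coordinate apply $G_{31\log N}$, then (iii), and then (ii). Since $\varphi$ is $1$-Lipschitz and $\varphi(1)\ge\frac12$, this coordinate then holds $M\varphi(1)\beta_j$ with $|\beta_j-1|\le N^{-30}$.

*Step 2: Steering.* We treat the coordinates $l$ to be steered one after the other. Define
$$r_j=\frac{e^\lambda}\delta\big(G_\lambda(y_{j,l})-G_\lambda(x^0_{j,l})\big)\in[-2,2].$$
These numbers are independent. They are independent of the $\zeta_j$, which are determined by other coordinates of the data. They are centered, because $G_\lambda$ is odd and $\mathcal D_\delta=-\mathcal D_\delta$. So with probability at least $1-C/N$, Lemma 3 gives a representation (14) for every $l$ in both rounds.

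First apply $G_\lambda$ to the coordinate $l$. Put $\tau_1=\tau M^2/A_0^2$. For each term of (14), use the following neuron during the time $\tau_1|c_m|/B_0$:

- the outer weight is $\operatorname{sign}(c_m)\,\delta e^{-\lambda}B_0\,\tau_1^{-1}\,\mathbf e_l$;
- the inner weight is $\big(a_m/M,\ b_m/(M\varphi(1))\big)$ on the coordinates that are read, and zero elsewhere;
- the bias is zero.

The coordinates that are read do not move. Hence these neurons add exactly $\delta e^{-\lambda}r_j$ to the $l$-th coordinate of the $j$-th sample, which becomes $G_\lambda(y_{j,l})$. Their total time is at most $\tau_1\le\tau M^2$. By the choice of $\lambda$, their cost is at most
$$\frac12\Big(\frac{\delta^2e^{-2\lambda}B_0^2}{\tau_1}+\frac{4A_0^2\,\tau_1}{M^2}\Big)\le\frac1{2\tau}+2\tau .$$
Finally apply $G_\lambda^{-1}$. The coordinate now equals $y_{j,l}$.

*Step 3: Restoring.* Undo Step 1.

After the two rounds, every sample is at its target. The total time is at most
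$$4(k+1)M^2\log M+12\tau+d\,(4\tau+\tau M^2).$$
The first term vanishes if $M=1$, and otherwise it is at most $dM^2\log N=t_0/4$. The other terms add up to at most $8\tau dM^2\le t_0/2$, because $dM^2\le2t_0$. We extend the control by zero up to $t_0$.

The total cost is at most
$$d\,\big(2\lambda+2\log(1+\lambda)+C\big)+4(k+1)\log M+C\log N .$$
From $A_0^2B_0^2\le CNK^8/k$ and $M^2\ge t_0/(4d\log N)$ we get
$$2\lambda\le\log_+\frac{\delta^2N}{t_0}+\log\frac dk+\frac{24}k\log N+C\log\log N .$$
In particular $\lambda\le C\log N$. Hence
$$R_{t_0}(u)\le d\log_+\frac{\delta^2N}{t_0}+d\log\frac dk+C\Big(\frac dk+k\Big)\log N+Cd\log\log N .$$
Our choice of $k$ gives $d/k\le8\min\{\sqrt d,\log N\}$ and $k\le\sqrt d+d/\log N$. This proves Theorem 3. □

## 5. Discussion

We have determined the cost of reaching the turnpike at a prescribed depth, and with it the value of the time-optimal control problem proposed in [1], for $N$ random samples. Up to the error $\eta$ in the exponent, the quantities are related by
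$$\delta^2N\approx p\,t_0\,e^{L\rho/d}.$$

Three consequences concern the design of networks. First, depth and width enter only through their product. Second, for fixed depth and width, the squared parameter norm has to grow only logarithmically with the number of samples. Third, additional depth reduces the cost only slowly: for $\delta=1$, halving the leading term requires increasing $p\,t_0$ to $\sqrt{N\,p\,t_0}$.

The result has the following limits. For fixed $d$ and $p\,t_0\ge d$, it determines the coefficient of $\log N$ only up to a factor $1+\mathcal O(d^{-1/2})$, and the exact coefficient remains open. For $p\,t_0\ge\delta^2N$, the error term dominates, and (1) is only an upper bound. The lower bound concerns random displacements, and structured targets can be much cheaper. All statements concern infima, so they neither require nor prove the existence of optimal parameters.

Finally, $t_0$ is the depth of the continuous model. By Carathéodory's theorem, our controls can be chosen with $\mathcal O(Nd)$ switches, and a time discretization has to resolve them. A residual layer with a fixed step size need not be invertible, so the time reversal in the proof of Theorem 2 is not available for it. Finding the corresponding relation for a prescribed number of discrete layers is a natural next problem.
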